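# SHORTEST HOMOTOPY PATHS FOR STATIONARY POINT PROBLEMS ON POLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract** The path following algorithm of Dai and Yamamoto for a function $Qx+c$ on a pointed polyhedral cone has two free parameters, a starting point and a truncating vector. We ask how short its path is when both are chosen in the best way. If $Q$ is positive semidefinite and the stationary point is nondegenerate, the least number of iterations from a nonstationary start is the dimension of the face carrying that point. One negative eigenvalue of $Q+Q^T$ can make this number exponential in the dimension. We construct such strictly copositive linear complementarity problems, with a unique solution, on which every regular path from the trivial solution is exponentially long, for every piecewise linear homotopy of the constant term. The data of these problems are rational but have exponential bit length.

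## 1. Introduction

Let $\Omega\subset R^n$ be a pointed $n$-dimensional polyhedral cone and $\Omega^+=\{r\mid r^Tx\ge0 \text{ for all } x\in\Omega\}$. The stationary point problem for $f(x)=Qx+c$ is:

(1.1) find $x\in\Omega$ such that $f(x)\in\Omega^+$ and $x^Tf(x)=0$.

For $\Omega=R^n_+$ this is the linear complementarity problem LCP$(Q,c)$. Dai and Yamamoto [6] solve (1.1) by tracing a path determined by a starting point $w\in\Omega$ and a vector $h\in\operatorname{int}\Omega^+$. On the orthant the choice $w=0$ gives Lemke's method [11]. If $Q$ is strictly copositive, that is, $x^TQx>0$ on $\Omega\setminus\{0\}$, the algorithm succeeds for every choice that gives a regular path. It is then natural to ask whether *some* choice always gives a *short* path. We allow $w$ and $h$ to be chosen with full knowledge of the solution, and forbid only that $w$ be a solution itself.

Murty [13] showed that Lemke's method with a given covering vector can take exponentially many pivots. Morris [12] and Savani and von Stengel [15] found problems on which complementary pivoting is exponential for each of the finitely many starting labels. For the parametric simplex method, Black [4] and Black and Xue [5] obtained exponential bounds valid for all directions of the parameter line. These results concern straight homotopies. On the positive side, Pang and Chandrasekaran [14] and Adler, Cottle and Pang [1] gave special classes of matrices with a covering vector for which linearly many pivots suffice.

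The homotopy of [6] has one bend. We show that this is enough for every positive semidefinite $Q$, symmetric or not, on every cone: a nondegenerate stationary point in the relative interior of a face $F\ne\{0\}$ can be reached in exactly $\dim F$ iterations (Theorem 3.4).

Our main result is that for strictly copositive $Q$ no number of bends is enough (Theorem 6.4). There are LCPs of order $O(k)$ on which every regular path, for every piecewise linear homotopy from a positive vector to $c$, visits at least $2^{k/2}/(6(k+2)^2)$ faces. This covers all $w$ and $h$, including starting points arbitrarily close to the solution. We know of no earlier superpolynomial bound which holds for all such homotopies at once. As in the work of Allamigeon et al. [2] on central paths, the coefficients are doubly exponential, so the bound is exponential in the order and not in the bit length.

Section 2 describes the path of [6] as a homotopy path, and Section 3 constructs short paths. Section 4 proves a lower bound which does not depend on the homotopy. Section 5 gives a small polyhedral approximation of the logarithm, from which the hard problems are built in Section 6.

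## 2. The Path and Homotopies of the Constant Term

For a face $F$ of $\Omega$ put $F^\triangle=\Omega^+\cap F^\perp$, the negative of the normal cone $F^*$ of [6]. We write ri for the relative interior and $Q_F$ for the restriction of the bilinear form $Q$ to $\operatorname{span}F$. The sign of $\det Q_F$ is independent of the basis, and $\det Q_{\{0\}}=1$. A stationary point $x$ is *nondegenerate with face $F$* if $x\in\operatorname{ri}F$, $f(x)\in\operatorname{ri}F^\triangle$ and $\det Q_F\neq0$. For almost every $c$ all stationary points are nondegenerate, since the other $c$ lie in finitely many cones of dimension below $n$.

Let $w$ be nonstationary. The algorithm of [6] traces the component $S$, containing $(w,-f(w))$, of the solutions of $y+f(x)=0$ in the union of the cells

$$(\{w\}+F)\times(F^*+\langle h\rangle),\ \ F\neq\{0\},\qquad ([0,w]+F)\times F^*,\ \ w\notin F,$$

where $\langle h\rangle$ is the ray through $h$. One iteration crosses one cell. We call $S$ *regular* if it meets each cell, if at all, in a segment or ray through its relative interior, and meets the boundary of a cell only in relative interiors of facets. This follows from the regular value assumption of [6].

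**Definition 2.1.** A *homotopy* is a continuous piecewise linear map $q:[0,1]\to R^n$ with $q(0)\in\operatorname{int}\Omega^+$ and $q(1)=c$. A *regular path* of $q$ is a simple polygonal arc of solutions $(z,r,t)$ of

$$(2.1)\qquad r=Qz+q(t),\quad z\in\Omega,\quad r\in\Omega^+,\quad z^Tr=0$$

with the following properties.

(a) It starts at $(0,q(0),0)$, ends at $t=1$, and has $0<t<1$ in between.

(b) Except at finitely many points, $(z,r)\in\operatorname{ri}F\times\operatorname{ri}F^\triangle$ for some face $F$. We say that the path *visits* these faces.

(c) At an exceptional point, called a *pivot*, $(z,r)\in\operatorname{ri}G\times\operatorname{ri}F^\triangle$ for a facet $G$ of a face $F$, and the path passes from one of $G,F$ to the other. Moreover $0<t<1$ there, and $q$ is affine near $t$.

**Lemma 2.2.** Suppose $S$ is regular and ends at a stationary point $x^*$ after $m$ iterations. Then some homotopy has a regular path which ends at $z=x^*$ and visits at most $m+1$ faces.

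Proof: Write the points of a cell as $x=\lambda w+z$, $y=\alpha h-r$ with $(z,r)\in F\times F^\triangle$. Here $\lambda=1$ in cells of the first kind and $\alpha=0$ in those of the second. The equation becomes
$$r=Qz+c+\lambda Qw+\alpha h.$$
This is (2.1) for the homotopy which first lowers $\alpha$ from a large value to $0$, with $\lambda=1$, and then lowers $\lambda$ to $0$.

Prefix to $S$ the segment on which $z=0$ and $\alpha$ decreases to its initial value on $S$. If $S$ ends with $\lambda>0$, then $w,z\in F$ and $r\in\operatorname{ri}F^\triangle$ for some face $F$, by the description of the boundary in [6, Section 5]. In that case append the segment $z=x^*-\lambda w$, with $\lambda$ decreasing to $0$.

A pivot at the bend would lie on a face of codimension two of a cell, so the extended path is regular. It has at most $m+2$ segments, and the two which meet at a passage through the bend belong to the same face. □

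## 3. Short Paths for Monotone Functions

In this section $C$ is a pointed polyhedral cone spanning a space $V$ of dimension $k\ge1$, and $Q$ is a linear map from $V$ to its dual $V^*$.

**Definition 3.1.** The pair $(C,Q)$ is *direct* if there are faces $\{0\}=F_0\subset\dots\subset F_k=C$ with $\dim F_i=i$, vectors $q\in V^*$ and $h\in\operatorname{int}C^+$, numbers $t_1\le\dots\le t_k<t_{k+1}$, and points $z_i\in\operatorname{ri}F_{i-1}$ such that the residuals $r_i=Qz_i+q-t_ih$ satisfy
$$r_i\in\operatorname{ri}F_i^\triangle\quad(1\le i\le k),\qquad r_{k+1}=0 .$$

We use two facts about faces $E\subset G\subset F$ and small $\delta>0$. The first is checked on the facet inequalities of $C$ and the second on its extreme rays.

(3.1) If $z\in\operatorname{span}G$ is close to a fixed point of $\operatorname{ri}G$, and the class of $v$ lies in the relative interior of the quotient cone $F/G$, then $z+\delta v\in\operatorname{ri}F$.

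(3.2) Let $a\in V^*$ stay bounded, vanish on $E$ and be positive on $G\setminus E$. If $h'\in\operatorname{ri}G^\triangle$, then $a+h'/\delta\in\operatorname{ri}E^\triangle$.

When $Q_G$ is nonsingular we identify $V/\operatorname{span}G$ with $\{v\mid Qv\in G^\perp\}$. The restriction of $Q$ to this space is the Schur complement $Q/G$.

**Lemma 3.2.** Let $G$ be a face of dimension $l$, $0<l<k$, with $Q_G$ nonsingular. If $(G,Q_G)$ and $(C/G,Q/G)$ are direct, then so is $(C,Q)$.

Proof: Denote the data for $G$ without primes and those for $C/G$ with primes, and join the two chains of faces. Put $T=t_{l+1}$ and $\zeta(t)=-Q_G^{-1}(q-th)$, so that $\zeta(T)=z_{l+1}\in\operatorname{ri}G$. For $C$ take the line
$$\hat q(t)=-Q\zeta(t)+\delta q'+(T-t)h'/\delta .$$
Its direction $-d\hat q/dt$ lies in $\operatorname{int}C^+$ by (3.2).

For $i\le l$ keep $z_i$ and $t_i$. The residual $Qz_i+\hat q(t_i)$ restricts to $r_i$ on $\operatorname{span}G$. Since $t_i<T$, it lies in $\operatorname{ri}F_i^\triangle$ by (3.2).

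For $i=l+j$ with $j\geq1$, take $t=T+\delta^2t_j'$ and $z=\zeta(t)+\delta z_j'$. The residual is $\delta r_j'$, and $z\in\operatorname{ri}F_{i-1}$ by (3.1). For small $\delta$ the values of $t$ are in the required order. □

**Lemma 3.3.** The pair $(C,Q)$ is direct if $C$ has a maximal chain of faces with all $\det Q_{F_i}>0$, or if $Q$ is nonsingular and positive semidefinite.

Proof: For $C=R_+$ and $Q=a>0$, take $q=0$, $h=1$, $(t_1,t_2)=(0,1)$ and $(z_1,z_2)=(0,1/a)$. The first assertion follows from this and Lemma 3.2 by induction.

For $C=R^2_+$ and $Q=\begin{pmatrix}0&a\\-a&0\end{pmatrix}$ with $a>0$, take $q=(0,2)$, $h=(1,1)$, $(t_1,t_2,t_3)=(0,0,1)$, $z_1=0$, $z_2=(2/a,0)$ and $z_3=(1/a,1/a)$. Thus every nonsingular skew-symmetric pair of dimension two is direct.

Now let $Q$ be nonsingular and positive semidefinite, and put $Z=Q^{-1}$. Note that $Q_G$ is nonsingular if and only if the form $Z$ is nonsingular on $G^\perp$. If this holds for some facet $G$, then $Q/G>0$ and induction applies.

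Otherwise $a^TZa=0$ for all facet normals $a$. These span $V^*$ and $Z$ is positive semidefinite, so $Z$ is skew-symmetric. A facet normal $a$ together with the normals of the adjacent facets spans $V^*$. Hence $a^TZb\neq0$ for some adjacent normal $b$. For the intersection $G$ of these two facets, $Q_G$ is nonsingular, and $Q/G$ is nonsingular and skew-symmetric of order two. Induction applies again. □

**Theorem 3.4.** Let $x^*\ne0$ be a nondegenerate stationary point with face $F$. Suppose $Q_F$ is positive semidefinite, or $F$ has a maximal chain of faces with all $\det Q_{F_i}>0$. Then there are $h$ and a nonstationary $w$ for which $S$ is regular and ends at $x^*$ after exactly $\dim F$ iterations. No regular $S$ reaches $x^*$ in fewer.

Proof: A regular path from $\{0\}$ to $F$ visits at least $\dim F+1$ faces, so the last assertion follows from Lemma 2.2.

Let $k=\dim F$ and take the data of Definition 3.1 for $(F,Q_F)$. By (3.2) we can extend $h$ to a vector of $\operatorname{int}\Omega^+$. For small $\delta>0$ put
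$$w=x^*-\delta z_{k+1}\in\operatorname{ri}F,\qquad x_i=w+\delta z_i,\qquad\alpha_i=\delta(t_{k+1}-t_i).$$
The point $w$ is not stationary because $Q_F$ is nonsingular. The vector
$$f(x_i)+\alpha_ih=f(x^*)+\delta\,[\,Q(z_i-z_{k+1})+(t_{k+1}-t_i)h\,]$$
restricts to $\delta r_i$ on $\operatorname{span}F$. By (3.2) it lies in $\operatorname{ri}F_i^\triangle$ for $i\le k$. Hence the polygon with vertices $(x_i,-f(x_i))$ leads from $w$ to $x^*$ through the $k$ cells $(\{w\}+F_i)\times(F_i^*+\langle h\rangle)$. Its vertices lie in relative interiors of facets, and the last facet is on the boundary because $w\in F$.

It remains to see that these cells contain no other solutions. Let
$$L_i=\{(z,\alpha)\mid z\in\operatorname{span}F_i,\ f(w+z)+\alpha h\in F_i^\perp\}.$$
The set $L_0$ is a line. Suppose $L_{i-1}$ is a line. The section of $L_i$ by the hyperplane $z\in\operatorname{span}F_{i-1}$ is a nonempty affine subset of $L_{i-1}$. It is a proper subset, since $L_{i-1}$ has points with residual in $\operatorname{ri}F_{i-1}^\triangle$. So the section is a point, and $L_i$ is a line. □

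The theorem applies to all positive semidefinite $Q$ and to P-matrices on the orthant. It also applies to symmetric strictly copositive $Q$ for almost every $c$, with $x^*$ a minimizer of $\frac12x^TQx+c^Tx$ on $\Omega$, unless that minimizer is $0$.

## 4. A Lower Bound Independent of the Homotopy

From now on $\Omega=R^n_+$, and faces are identified with index sets $I$, called *supports*. We split the coordinates into two blocks and assume

$$(4.1)\qquad Q=M-\frac{uu^T}{\gamma},\qquad M=\begin{pmatrix}P_1&A\\-A^T&P_2\end{pmatrix},\qquad u=\begin{pmatrix}u^1\\u^2\end{pmatrix},\qquad\gamma>0,$$

where $P=\operatorname{diag}(P_1,P_2)$ is symmetric positive definite and no principal minor of $Q$ is zero. A support $I$ is *positive* if $\det Q_I>0$. The first lemma is the classical orientation rule, see Eaves and Scarf [7].

**Lemma 4.1.** Along a regular path, $t$ increases strictly on positive supports and decreases strictly on the others.

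Proof: On a fixed support $(z,r)$ is a function of $t$, so $t$ is strictly monotone between pivots. At the start it increases. At a pivot between $I$ and $J=I\cup\{i\}$, the affine functions $r_i(t)$ for $I$ and $z_i(t)$ for $J$ satisfy $z_i=-r_i\det Q_I/\det Q_J$. Hence $t$ turns back exactly when the two determinants differ in sign. □

**Definition 4.2.** A vector $d=(d^1,d^2)$, with $e=Md-u$, is *admissible* if $d^Te\le0$ and $u^Td\le\gamma$. Its *height* is $\pi(d)=(u^1)^Td^1$.

**Lemma 4.3.** Let $d$ and $\bar d$ be admissible. If the $2n$ numbers $d_i\bar e_i$ and $\bar d_ie_i$ are all nonpositive or all nonnegative, then $|\pi(d)-\pi(\bar d)|\le3\gamma$.

Proof: We have $0\le d^TPd=d^Te+u^Td\le u^Td\le\gamma$, and the same holds for $\bar d$. Hence $|d^TP\bar d|\le\gamma$. The sum of the $2n$ numbers is $2d^TP\bar d-u^Td-u^T\bar d$, so their absolute values add up to at most $4\gamma$.

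In the following sum the terms containing $A$ cancel:
$$(d^1)^T\bar e^1+(\bar d^2)^Te^2=d^TP\bar d-u^T\bar d+\pi(\bar d)-\pi(d).$$
Subtract the same identity with $d$ and $\bar d$ exchanged. This gives $2|\pi(\bar d)-\pi(d)|\le4\gamma+|u^Td-u^T\bar d|\le5\gamma$. □

Admissible vectors arise in two ways. First, for a support $I$ define $d^I$ by $d_i=0$ for $i\notin I$ and $e_i=0$ for $i\in I$. Since
$$\det Q_I=(1-u^Td^I/\gamma)\det M_I\quad\text{and}\quad\det M_I>0,$$
the vector $d^I$ is admissible when $I$ is positive. We write $\pi(I)=\pi(d^I)$. In particular $\pi(\emptyset)=0$.

Second, let $(z,r)$ and $(z',r')$ be distinct solutions of (2.1) for the same $t$. Then $(z-z')^TQ(z-z')=(z-z')^T(r-r')\le0$. Since $M$ is positive definite, $s=u^T(z-z')/\gamma$ is not zero. Order the two solutions so that $s>0$. Their *secant* $d=(z-z')/s$ has $e=(r-r')/s$ and $u^Td=\gamma$, so it is admissible. The vector $q(t)$ has cancelled, which is why the bound below holds for all homotopies.

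Suppose $z,z'$ vanish outside $I,J$ and $r,r'$ vanish on $I,J$, respectively. We then say that the secant has *type* $(I,J)$. Here $I\neq J$ because $Q_I$ is nonsingular, and

$$e_i=0\ \text{ on } I\cap J,\qquad d_i=0\ \text{ outside } I\cup J,$$
$$d_i\ge0\ge e_i\ \text{ on } I\setminus J,\qquad d_i\le0\le e_i\ \text{ on } J\setminus I .$$

Lemma 4.3 now has two consequences.

(4.2) The heights of two secants of the same type differ by at most $3\gamma$.

(4.3) Let $I$ be positive and let $J$ differ from $I$ in one index. Then every secant of type $(I,J)$ or $(J,I)$ has height within $3\gamma$ of $\pi(I)$. If $J$ is positive, $\pi(J)$ is also within $3\gamma$ of $\pi(I)$.

Indeed, in (4.2) all $2n$ products are nonpositive, and in (4.3) at most one of them is nonzero.

The next proof uses the parity argument of the mountain climbing problem, see Goodman, Pach and Yap [9].

**Theorem 4.4.** Let $Q$ be as in (4.1). If a regular path of any homotopy visits $\nu$ distinct supports and ends on the support $I^*$, then
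$$|\pi(I^*)|\le6\gamma\nu^2 .$$

Proof: By Lemma 4.1 the support $I^*$ is positive. For each visited positive support $I$, mark the interval $[\pi(I)-3\gamma,\pi(I)+3\gamma]$. For each ordered pair of distinct visited supports, mark an interval of length $3\gamma$ containing the heights of all secants of that type, using (4.2). The total marked length is at most $6\gamma\nu^2$.

Suppose the assertion fails. Then some unmarked number $\theta$ lies strictly between $0$ and $\pi(I^*)$. Call a positive support or a secant *near* if its height is on the same side of $\theta$ as $0$.

Parametrize the path by $\tau\in[0,1]$. Each turning point of $t(\tau)$ is a pivot with a positive support on exactly one side. Call the turning point near if that support is near. We count the near turning points in two ways.

Consider the maximal intervals on which $t$ increases. By (4.3) the supports of such an interval are all near or all not near. The first interval contains $\emptyset$ and is near. The last contains $I^*$ and is not. Each of these two has one turning point as an end, and every other interval has two. Hence the number of near turning points is odd.

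Next let $\Gamma$ be the closure of
$$\{(\tau,\tau')\mid\tau<\tau',\ t(\tau)=t(\tau')\}.$$
Since $t$ is piecewise linear and nowhere locally constant, $\Gamma$ is a finite graph. It has no point with $\tau=0$ or $\tau'=1$. A point of $\Gamma$ off the diagonal has degree $2$ if at most one of $\tau,\tau'$ is a turning point. It has degree $4$ if both are local maxima or both are local minima, and degree $0$ otherwise. The points of $\Gamma$ on the diagonal are exactly the turning points, and they have degree $1$. So each component of $\Gamma$ contains an even number of turning points.

Off the diagonal, a point of $\Gamma$ gives two distinct solutions for the same $t$, and hence a secant. Its height varies continuously and never equals $\theta$. Deleting vertices of degree one does not disconnect a component, so the secants of a component are all near or all not near. By (4.3), the secants close to a turning point are near exactly when the turning point is. Hence the number of near turning points is even, a contradiction. □

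## 5. A Small Polyhedral Cone for the Logarithm

We need a problem whose only solution has height much larger than $\gamma$. It will rest on the function $\rho\lg|\rho|$, where lg is the logarithm to base 2. The slope of this function changes by only one when $\rho$ is doubled, but by $N$ over $N$ doublings. Kalton and Peck [10] used the same property to construct twisted sums of Hilbert spaces.

To take $N=2^k$ with only $O(k)$ inequalities, we adapt the folding device of Ben-Tal and Nemirovski [3] to the logarithmic scale. Put $H(a,b)=a\lg(a/b)$ for $a,b>0$, and $H(0,0)=0$. From $x\lg x\ge-1$ we obtain

$$(5.1)\qquad H(a,b)\ge a\lg\theta-\theta b\qquad\text{for all }\theta>0 .$$

**Lemma 5.1.** For each $j\ge0$ there is a cone $E_j\subset R^4$, the projection of a cone given by $O(j+1)$ variables and rational linear inequalities, with the following properties, where $\varepsilon_j=(j+2)^2$.

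(a) If $a,b>0$ and $|\lg(a/b)|\le2^j$, then $(a,b,H(a,b),H(b,a))\in E_j$.

(b) If $(a,b,\xi,\zeta)\in E_j$, then $a=b=0$ or $a,b>0$, and
$$\xi\ge H(a,b)-\varepsilon_ja,\qquad\zeta\ge H(b,a)-\varepsilon_jb .$$

Proof: Define $E_0$ by $a\le2b$, $b\le2a$, $\xi\ge-a$ and $\zeta\ge-b$. Both properties are clear.

For $j\ge1$ put $L=2^{j-1}$ and $D=2^{j+2}-1$. Define $E_j$ by the existence of $a',b',U,W$ with
$$a'+b'=a+b,\qquad b'\le a,\qquad b'\le b,$$
$$(a',\ 2^Lb',\ U-La',\ 2^L(W+Lb'))\in E_{j-1},$$
$$\xi\ge W,\qquad\zeta\ge W,\qquad\xi\ge U-D(a'-a),\qquad\zeta\ge U-D(a'-b).$$
The system is symmetric under the exchange of $(a,\xi)$ and $(b,\zeta)$.

To prove (a) we may assume $a\ge b$. Put $\ell=\lg(a/b)\in[0,2L]$ and take $a'=a$, $b'=b$, $U=a\ell$, $W=-b\ell$. Membership in $E_{j-1}$ holds because $|\ell-L|\le L$. The only other nontrivial condition is $(a+b)\ell\le D(a-b)$. It follows from $2b\ell\le3(a-b)$ and $\ell+3\le D$.

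To prove (b) write $\varepsilon=\varepsilon_{j-1}$, and note that $\varepsilon\le D$. If $a'=b'=0$, then $a=b=0$ and $\xi,\zeta\ge W\ge0$. Otherwise $0<b'\le\min(a,b)$ and $\max(a,b)\le a'\le a+b$. The induction hypothesis gives
$$U\ge H(a',b')-\varepsilon a',\qquad W\ge H(b',a')-\varepsilon b'.$$

Case 1: $a\le Db$. We have
$$-H(b',a')\le b'\lg\frac{a+b}{a}+b'\lg\frac{a}{b'}\le a\lg\frac{a+b}a+a .$$
Therefore
$$\xi\ge W\ge H(a,b)-a\,[\lg(1+a/b)+1+\varepsilon]\ge H(a,b)-(\varepsilon+j+3)a.$$

Case 2: $a>Db$. Then $H(a',b')\ge H(a,b)$ and $a'-a\le b$, so
$$\xi\ge U-Db\ge H(a,b)-\varepsilon(a+b)-Db\ge H(a,b)-(\varepsilon+2)a.$$

Since $\varepsilon+j+3\le\varepsilon_j$, the bound on $\xi$ follows. The bound on $\zeta$ follows by symmetry. □

## 6. Problems on Which Every Path Is Long

Fix $k\ge1$ and put
$$N=2^k,\qquad\varepsilon=(k+2)^2,\qquad\gamma_0=3\varepsilon^2,\qquad\varphi(\sigma)=\max(\lg|\sigma|,-N).$$
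Let $T$ be the set of triples $(\rho,X,Y)$ for which there are $b,\zeta,\zeta'$ with

$$(6.1)\qquad(\rho,Y,-X,\zeta)\in E_k,\quad(\rho,b,X,\zeta')\in E_k,\quad b\le1,\quad\max(-1,-N\rho)\le X\le0 .$$

By Lemma 5.1(a), $T$ contains $0$ and $(\sigma,\sigma\lg\sigma,\sigma^2)$ for $2^{-N}\le\sigma\le1$.

Take two triples $(\rho_i,X_i,Y_i)\in T$, $i=1,2$, and a number $\rho_0$ with $|\rho_0|\le2^{-N}$. Set
$$\rho=\rho_0+\rho_1-\rho_2,\qquad X=-N\rho_0+X_1-X_2,$$
$$Y=Y_1+Y_2,\qquad\Phi=Y+\rho_1^2+\rho_2^2 .$$
Write all variables, including the auxiliary ones, as differences of nonnegative variables, and add slacks. Bound the sum of all variables by an integer so large that the triples exhibited above remain feasible with any $\rho_0$. We obtain a rational polytope
$$\mathcal X=\{x\ge0\mid B_1x=\beta_1\}$$
in $O(k)$ variables, and $\rho,\rho_1,\rho_2,X,Y$ are linear forms in $x$. On $\mathcal X$ we have $Y\ge0$ and $|X|\le2$.

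**Lemma 6.1.** Let $0<|\sigma|\le1$.

(a) Some point of $\mathcal X$ has $\rho=\sigma$, $X=\sigma\varphi(\sigma)$ and $\Phi\le2\sigma^2$.

(b) Every point of $\mathcal X$ satisfies $2\sigma(X-\varphi(\sigma)\rho)\le\Phi+(\gamma_0-9)\sigma^2$.

(c) On the face $Y=0$ of $\mathcal X$ we have $\rho_1=\rho_2=0$ and $X=-N\rho$, and $\rho$ takes both signs.

Proof: For (a), use $\rho_0$ if $|\sigma|\le2^{-N}$ and one of the two triples otherwise. For (c), $Y_i=0$ forces $\rho_i=0$ by Lemma 5.1(b), and then $X_i=0$, while $\rho_0$ remains free.

For (b) we bound $2|\sigma||X-\varphi(\sigma)\rho|$, so we may assume $\sigma>0$. If $\sigma\ge2^{-N}$, apply Lemma 5.1(b) and (5.1) to the two memberships in (6.1), with $\theta=1/(2\sigma)$ and $\theta=\sigma$ respectively. This gives, for $i=1,2$,
$$-\sigma-\varepsilon\rho_i\ \le\ X_i-\varphi(\sigma)\rho_i\ \le\ \frac{Y_i}{2\sigma}+(\varepsilon+1)\rho_i .$$
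For smaller $\sigma$ the right inequality follows from the case $\sigma=2^{-N}$, and the left one from $X_i\ge-N\rho_i$. Hence
$$2\sigma|X_i-\varphi(\sigma)\rho_i|\le Y_i+\rho_i^2+(2+(\varepsilon+1)^2)\sigma^2 .$$
Also $(N+\varphi(\sigma))|\rho_0|\le\sigma$, because $\lg x\le x$. Adding the three contributions gives (b) with the constant $6+2(\varepsilon+1)^2$. This is at most $\gamma_0-9$, since $\varepsilon\ge9$. □

The second block consists of two variables $y=(y_1,y_2)$. Let
$$\mathcal Y=\{y\ge0\mid y_1+y_2=2\},\qquad\mu=y_1-y_2,$$
so that $\mu$ ranges over $[-2,2]$. With $z=(x,y)$ write $\mathcal X\times\mathcal Y=\{z\ge0\mid Bz=\beta\}$, where $B$ is block diagonal. Define $M_0$ and $u$ by

$$(6.2)\qquad\begin{aligned}v^TM_0z&=2\rho_1(v)\rho_1(z)+2\rho_2(v)\rho_2(z)+\rho(v)\mu(z)-\mu(v)\rho(z),\\ u^Tz&=X(z)-\mu(z).\end{aligned}$$

By Lemma 6.1(c) there is a rational $x^*$ with $\rho(x^*)=0$ in the relative interior of the face $Y=0$. Put $z^*=(x^*,1,1)$ and let $I^*$ be its support. Then $M_0z^*=0$ and $u^Tz^*=0$.

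A solvable linear program has a strictly complementary pair of optimal solutions [8]. Applied to the minimization of $Y$, this gives a rational vector $r^*$ which is zero on $I^*$, positive elsewhere, and satisfies $(r^*)^Tz=Y(z)$ on $\mathcal X\times\mathcal Y$.

**Lemma 6.2.** Let $z\in\mathcal X\times\mathcal Y$ and $s=u^Tz/\gamma_0$. Suppose
$$(z'-z)^T(r^*+M_0z-su)\ge0\quad\text{for all }z'\in\mathcal X\times\mathcal Y .$$
Then $s=0$.

Proof: Below, $\rho,X,\Phi,\mu$ denote the values at $z=(x,y)$. The hypothesis says that $x$ minimizes the convex function $\Phi(\cdot)-sX(\cdot)+\mu\rho(\cdot)$ on $\mathcal X$, and that $\mu$ minimizes $\mu'(s-\rho)$ over $\mu'\in[-2,2]$.

We have $|s|\le4/\gamma_0<1/2$. Suppose $s\neq0$ and put $\ell=s\varphi(s)$, so that $|\ell|\le1$. Compare $x$ with the point of Lemma 6.1(a) for $\sigma=2s$. Since $\varphi(2s)\ge\varphi(s)$,
$$\Phi-sX+\mu\rho\le8s^2-2s\ell+2s\mu .$$
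Lemma 6.1(b) with $\sigma=s$ gives
$$2sX-2\ell\rho-\Phi\le(\gamma_0-9)s^2 .$$
Adding these, we obtain
$$\gamma_0s^2=s(X-\mu)\le(\gamma_0-1)s^2+(\mu-2\ell)(s-\rho).$$
The last term is nonpositive because $2\ell\in[-2,2]$. This is a contradiction. □

We now replace the equations $Bz=\beta$ by a penalty. For a positive integer $K$ let

$$(6.3)\qquad M=M_0+KB^TB+K^{-1}\mathrm{Id},\qquad Q=M-\frac{uu^T}\gamma,\qquad c=r^*-Qz^* .$$

Here $\gamma$ is a rational number in $[\gamma_0-1/K,\gamma_0]$ different from the finitely many values $u^Td^I$. Then $Q$ satisfies the assumptions of (4.1), and $\pi(d)=X(d)$.

**Lemma 6.3.** For all large $K$, the matrix $Q$ is strictly copositive, $Q+Q^T$ has exactly one negative eigenvalue, $z^*$ is the only solution of LCP$(Q,c)$, and $|\pi(I^*)|\ge N/2$.

Proof: Since $\mathcal X\times\mathcal Y$ is bounded, there is $\eta>0$ with $\|Bz\|\ge\eta\|z\|$ for all $z\ge0$. For such $z$ we have $z^TQz\ge(K\eta^2-\|u\|^2/\gamma)\|z\|^2$, which gives strict copositivity. The symmetric part of $Q$ is a positive definite matrix minus one of rank one. Its quadratic form has the value $2/K-4/\gamma<0$ at $x=0$, $y=(1,-1)$. So it has exactly one negative eigenvalue.

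First we show that $s=u^Tz/\gamma$ tends to $0$ as $K\to\infty$, uniformly over the solutions $z$ of LCP$(Q,c)$. Both $z$ and $z^*$ are solutions, so $(z-z^*)^TQ(z-z^*)\le0$. Therefore
$$K\|Bz-\beta\|^2\le\frac{(u^Tz)^2}\gamma\le\frac{\|u\|^2\|Bz\|^2}{\gamma\eta^2}.$$
It follows that $Bz\to\beta$ and that $z$ stays bounded. For $z'\in\mathcal X\times\mathcal Y$,
$$0\le(z'-z)^T(Qz+c)=(z'-z)^T\Big(r^*+M_0z-su+\frac{z-z^*}K\Big)-K\|Bz-\beta\|^2 .$$
Hence every limit point of solutions satisfies the hypothesis of Lemma 6.2, and $s\to0$.

Second we examine $d=d^{I^*}$ and $e=Md-u$. Let $V$ be the space of vectors $v$ supported on $I^*$ with $Bv=0$. This is the direction space of the face $Y=0$ of $\mathcal X\times\mathcal Y$. By Lemma 6.1(c) the forms $\rho$ and $\mu$ are linearly independent on $V$, and (6.2) gives

$$(6.4)\qquad v^T(M_0\bar d-u)=\rho(v)(\mu(\bar d)+N)-\mu(v)(\rho(\bar d)-1)\qquad(v,\bar d\in V).$$

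Fix $d_0\in V$ with $\rho(d_0)=1$ and $\mu(d_0)=-N$. Then $M_0d_0-u$ is orthogonal to $V$. So it agrees on $I^*$ with $B^Tp$, for some $p$ independent of $K$. The vector $\xi=d-d_0$ is supported on $I^*$, and $M\xi$ agrees there with $-B^Tp-d_0/K$. Taking the inner product with $K\xi$ yields
$$\|KB\xi\|^2+\|\xi\|^2\le\|p\|\,\|KB\xi\|+\|d_0\|\,\|\xi\| .$$
Thus $d$ and $KBd$ stay bounded as $K\to\infty$, and so does $e$.

Every limit point $\bar d$ of $d$ lies in $V$. Since $e$ is orthogonal to $V$, the expression (6.4) vanishes for all $v\in V$. Hence $\rho(\bar d)=1$ and $\mu(\bar d)=X(\bar d)=-N$. We conclude that
$$\pi(I^*)\to-N\qquad\text{and}\qquad u^Td\to0.$$

Third we prove uniqueness. Since $d$ and $e$ are bounded and $z^*+r^*>0$, there is $\delta>0$, independent of $K$, such that $z^*+sd\ge0$ and $r^*+se\ge0$ whenever $|s|\le\delta$. For these $s$ the vector $z^*+sd$ solves LCP$(M,c-su)$. It is the only solution, because $M$ is positive definite.

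Any solution $z$ of LCP$(Q,c)$ solves LCP$(M,c-su)$ with $s=u^Tz/\gamma$, and $|s|\le\delta$ for large $K$. Therefore $z=z^*+sd$, and $\gamma s=s\,u^Td$. Since $u^Td\to0$, this forces $s=0$ and $z=z^*$. □

**Theorem 6.4.** For every $k\ge1$ there is an LCP$(Q,c)$ of order $O(k)$ with rational data and the following properties.

(a) $Q$ is strictly copositive, $Q+Q^T$ has exactly one negative eigenvalue, and the solution is unique and nondegenerate.

(b) Every regular path of every homotopy visits at least
$$\nu_k=\frac{2^{k/2}}{6(k+2)^2}$$
distinct faces.

(c) For every starting point $w\ge0$ other than the solution and every $h>0$ such that $S$ is regular, the algorithm of [6] takes at least $\nu_k-1$ iterations. The path $S$ is regular for almost all $(w,h)$.

Proof: Take (6.3) with $K$ large. Part (a) follows from Lemma 6.3 and $z^*+r^*>0$. By Theorem 4.4, a regular path visiting $\nu$ faces satisfies
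$$\nu^2\ge\frac{N}{12\gamma_0}=\frac{2^k}{36(k+2)^4},$$
which is (b).

Strict copositivity gives $(x-w)^Tf(x)>0$ for all large $x\ge0$, whereas $(x-w)^Tf(x)\le0$ on $S$ by [6, Lemma 6.3]. So a regular $S$ is bounded and ends at the solution. The bound in (c) follows from (b) and Lemma 2.2.

Finally, consider the vectors $r-Qz$ with $z,r\ge0$ complementary. Those with $z_i=r_i=0$ for some index $i$ form finitely many cones of dimension $n-1$, none of which contains $c$. Those with two such indices form cones of dimension $n-2$. Since $Q$ is nonsingular, for almost all $(w,h)$ the bend $c+Qw$ lies in none of these cones, and the two legs of the homotopy avoid the smaller cones and cross the larger ones transversally. Then $S$ is regular. □

## 7. Remark

Theorem 3.4 is an existence statement. Its $w$ and $h$ are built from the solution, so it does not yield a fast algorithm. It does show that for nondegenerate monotone problems no lower bound above $n$ can hold for all parameters.

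Theorem 6.4 concerns path following and not the difficulty of the problem itself. Its examples reduce to a search in the single variable $s$ over strongly monotone LCPs.

The cone $E_k$ uses the coefficient $2^{2^{k-1}}$, so the theorem does not exclude paths whose length is polynomial in the bit length of the data. We do not know whether every strictly copositive LCP with nondegenerate rational data has such a path.

## References

[1] Adler, I., R.W. Cottle and J.-S. Pang, "Some LCPs solvable in strongly polynomial time with Lemke's algorithm", Mathematical Programming 160 (2016) 477-493.

[2] Allamigeon, X., P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", SIAM Journal on Applied Algebra and Geometry 2 (2018) 140-178.

[3] Ben-Tal, A. and A. Nemirovski, "On polyhedral approximations of the second-order cone", Mathematics of Operations Research 26 (2001) 193-205.

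[4] Black, A.E., "Exponential lower bounds for many pivot rules for the simplex method", arXiv:2403.04886 (2024).

[5] Black, A.E. and L. Xue, "Any proof of polynomial Hirsch must be completely incoherent", arXiv:2607.11628 (2026).

[6] Dai, Y. and Y. Yamamoto, "The path following algorithm for stationary point problems on polyhedral cones", Journal of the Operations Research Society of Japan 32, No. 3 (1989).

[7] Eaves, B.C. and H. Scarf, "The solution of systems of piecewise linear equations", Mathematics of Operations Research 1 (1976) 1-27.

[8] Goldman, A.J. and A.W. Tucker, "Theory of linear programming", in: H.W. Kuhn and A.W. Tucker eds., Linear Inequalities and Related Systems (Princeton University Press, Princeton, 1956) pp. 53-97.

[9] Goodman, J.E., J. Pach and C.K. Yap, "Mountain climbing, ladder moving, and the ring-width of a polygon", American Mathematical Monthly 96 (1989) 494-510.

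[10] Kalton, N.J. and N.T. Peck, "Twisted sums of sequence spaces and the three space problem", Transactions of the American Mathematical Society 255 (1979) 1-30.

[11] Lemke, C.E., "Bimatrix equilibrium points and mathematical programming", Management Science 11 (1965) 681-689.

[12] Morris, W.D., Jr., "Lemke paths on simple polytopes", Mathematics of Operations Research 19 (1994) 780-789.

[13] Murty, K.G., "Computational complexity of complementary pivot methods", Mathematical Programming Study 7 (1978) 61-73.

[14] Pang, J.-S. and R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm", Mathematical Programming Study 25 (1985) 13-27.

[15] Savani, R. and B. von Stengel, "Hard-to-solve bimatrix games", Econometrica 74 (2006) 397-429.
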